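\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Optimal Adaptive Function Privatization in the Local Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a user who releases a function $q$ under $\varepsilon$-geo-privacy with respect to the $L^2$ metric. Given one $m$-dimensional function space $V$, the mechanism of Liang, Shu and Yi has squared error about $\dist(q,V)^2+(m/\varepsilon)^2$. We show that a single mechanism achieves this guarantee for all spaces in any countable collection at once, with leading constant $1$ on both terms. For $N$ spaces and failure probability $\beta$, the only change is that $m$ becomes $m+O(\ln N+\sqrt{m\ln(1/\beta)}+\ln(1/\beta))$. We prove a matching lower bound for all $m$, all $N$ and all $\beta$ below an absolute constant. In particular, a curve can be privatized almost as accurately as if its best dyadic partition were public. Our mechanism is information-theoretic; we do not bound its running time.
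\end{abstract}

\section{Introduction}
A user holds a function $q$, such as a trajectory or an ECG record, and must randomize it before an untrusted analyst sees it. Liang, Shu and Yi \cite{LSY} formulated this problem under geo-privacy (GP) with the $L^2$ metric. Their main mechanism, Project-and-Privatize, projects $q$ onto a given space $V$ of dimension $m$ and adds spherical Laplace noise inside $V$. It is $\varepsilon$-GP and has mean squared error
\begin{equation}\label{eq:old}
\dist(q,V)^2+\frac{m(m+1)}{\varepsilon^2};
\end{equation}
see \cite[Theorem 3.2, Lemmas 3.4 and 3.9]{LSY}. However, the space that makes \eqref{eq:old} small depends on $q$. For a trajectory, its breakpoints are the times at which the user turned, and these are private.

The obvious remedy is to select a space using part of the budget and to privatize using the rest. This loses in two places. The noise grows, since less budget is left for it. The approximation error also grows, since a private selection may miss the best distance by about $1/\varepsilon$. This adds a term of order $\dist(q,V)/\varepsilon$ to \eqref{eq:old}, which can be arbitrarily larger than the noise term. The question of this paper is how much really has to be lost when the right space is unknown.

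\subsection{Our Contributions}
We show that both losses can be avoided, and that not knowing the space costs only an additive term in the dimension. Take any countable collection of spaces $V_j$, of dimensions $m_j$, and weights $x_j$ with $\sum_je^{-x_j}\le1$; for $N$ spaces one can take $x_j=\ln N$. In Section~\ref{sec:upper} (Theorem~\ref{thm:main}) we construct an $\varepsilon$-GP mechanism $M$ such that, for every $q$, with probability at least $1-\beta$,
\begin{equation}\label{eq:new}
\|M(q)-q\|^2\le\min_j\left\{\dist(q,V_j)^2+\frac1{\varepsilon^2}\left(m_j+C\Big(x_j+\sqrt{m_j\ln\tfrac1\beta}+\ln\tfrac1\beta\Big)\right)^2\right\},
\end{equation}
where $C$ is an absolute constant. A variant bounds the mean squared error. In Section~\ref{sec:lower} (Theorem~\ref{thm:lower}) we show that \eqref{eq:new} is optimal up to the value of $C$. Section~\ref{sec:curves} applies the result to curves.

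This strengthens the guarantee of \cite{LSY} in three ways. (1) It holds for all spaces simultaneously, with no nesting or orthogonality assumption and no bound on $\|q\|$. (2) Both the approximation error and the dimension have coefficient $1$. For fixed $\beta$, adapting to $e^{o(m)}$ spaces of dimension $m$ is thus asymptotically free. (3) The overhead is optimal in each of its three terms. In particular, it contains no product of $x_j$ with a power of $m_j$ or with $\dist(q,V_j)$. On the other hand, the algorithms of \cite{LSY} are practical, whereas we do not know how to run ours efficiently, and our constant $C$ is large.

\subsection{Related Work}
The work closest to ours is \cite{LSY}. Besides \eqref{eq:old}, it gives two adaptive algorithms based on the sparse vector technique: PrivFuncSelect chooses basis functions and PrivFuncSeg chooses breakpoints. Both spend a constant fraction of the budget on this choice, and neither is shown to compete with the best subset or the best partition. For a single Euclidean space, the optimality of spherical Laplace noise was studied in \cite{KHP}. The worst-case error of GP on a convex set was characterized up to constant factors in \cite{BSV}.

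Privately selecting one model by a penalized score is a standard idea \cite{MT,LZWY,LCSSF}. If the exponential mechanism \cite{MT} is run with budget $\alpha\varepsilon$ on $N$ spaces of dimension $m$, and Project-and-Privatize is run afterwards, the usual analysis gives expected error $\min_j\dist(q,V_j)+\frac{m}{(1-\alpha)\varepsilon}+O(\frac{\ln N}{\alpha\varepsilon})$. For $\ln N\le m$, the best $\alpha$ leaves an overhead of order $\sqrt{m\ln N}$ in the dimension. Moreover, no mechanism that selects one space can satisfy \eqref{eq:new} (Lemma~\ref{lm:select}).

Oracle inequalities with leading constant $1$ are well known for projection estimators under Gaussian noise \cite{LB,DRXZ,Bellec}. Under the concentrated variant of GP \cite{LY}, they can be applied by post-processing the Gaussian mechanism. Under pure GP, privatizing the whole ambient space first would introduce noise that grows with its dimension. We do borrow from this literature the insight that averaging two candidates succeeds where selecting one fails \cite{Audibert,GL,KRV}. Our criterion in Section~\ref{sec:pairs} is a two-point form of $Q$-aggregation \cite{DRZ}.

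Several other tools are also borrowed. Scoring a candidate by the distance to the inputs on which it wins is the inverse sensitivity method \cite{AD}. We smooth these scores by the regularization of Lasry and Lions \cite{LL}. Charging a privacy cost that depends on the outcome is the idea of ex-post privacy \cite{LNRWW,GKKKMZ}. Most importantly, we obtain pure privacy from a likelihood envelope, as Fitzsimons \cite{Fitz} did for query release; related extension arguments appear in \cite{BCSZ,CSS}. In \cite{Fitz,BCSZ}, normalization doubles the privacy parameter. Our main technical contribution is a bound on the mass of the envelope of a joint selection and release (Lemma~\ref{lm:mass}), which lets us normalize with essentially no loss (Lemma~\ref{lm:group}).

\section{Preliminaries}
Let $H=L^2(I)$ be the space of square-integrable functions from an interval or box $I$ to $\R^n$. We write $\|\cdot\|$ for its norm and for the Euclidean norm, and $\dist(q,K)=\inf_{f\in K}\|q-f\|$. The notations $\lesssim$ and $O(\cdot)$ hide absolute constants only, and $t_+=\max(t,0)$. A function $F$ is \emph{$\kappa$-semiconvex} if $F+\frac\kappa2\|\cdot\|^2$ is convex, and \emph{$\kappa$-semiconcave} if $-F$ is $\kappa$-semiconvex.

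\subsection{Geo-Privacy}
\begin{definition}[Geo-privacy \cite{CABP,LY}]
A mechanism $M$ on $H$ is $\varepsilon$-GP if $\Pr[M(q)\in S]\le e^{\varepsilon\|q-q'\|}\Pr[M(q')\in S]$ for all $q,q'\in H$ and all measurable $S$.
\end{definition}
It suffices that the log-density of each output be an $\varepsilon$-Lipschitz function of $q$. GP is preserved by post-processing. A mechanism $M:H\to H$ is $1$-GP if and only if $q\mapsto M(\varepsilon q)/\varepsilon$ is $\varepsilon$-GP. Since linear spaces are invariant under scaling, we take $\varepsilon=1$ in all proofs.

\subsection{The Problem of Adaptive Function Privatization}
\begin{definition}[Weighted collection]
A weighted collection consists of finitely or countably many linear subspaces $V_j\subset H$, of dimensions $1\le m_j<\infty$, and numbers $x_j$ with $\sum_je^{-x_j}\le1$.
\end{definition}
The collection is public, and $P_j$ denotes the orthogonal projection onto $V_j$. We seek a mechanism that is private on all of $H$ and whose error on each $q$ is close to the smallest value of \eqref{eq:old} over the collection.

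\section{Adaptive Privatization of Functions}\label{sec:upper}
\subsection{Two Lines}
The simplest nontrivial collection already shows that the output has to be allowed to leave $\bigcup_jV_j$.

\begin{lemma}\label{lm:select}
Let $V_1,V_2$ be orthogonal lines, and let $M$ be an $\varepsilon$-GP mechanism with outputs in $V_1\cup V_2$. For every $t>0$ there is a $q$ such that $\|M(q)-q\|^2\ge\min_j\dist(q,V_j)^2+t$ with probability at least $1/(2e)$.
\end{lemma}
\begin{proof}
Let $\phi_j$ be a unit vector in $V_j$. By symmetry, assume $\Pr[M(t\phi_1+t\phi_2)\in V_2]\ge1/2$. For $q=(t+1)\phi_1+t\phi_2$, privacy gives $\Pr[M(q)\in V_2]\ge1/(2e)$. On this event the squared error is at least $(t+1)^2$, while $\dist(q,V_1)^2=t^2$.
\end{proof}

\subsection{Pairs of Spaces}\label{sec:pairs}
We will therefore approximate $q$ by the average of two projections. For a pair $a=(i,j)$, where $i=j$ is allowed, put
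\[
A_a=\frac{P_i+P_j}2,\qquad D_a=\frac{P_i-P_j}2,\qquad m_a=\tr A_a=\frac{m_i+m_j}2,\qquad x_a=x_i+x_j.
\]
Then $0\preceq A_a\preceq\Id$, $\|D_a\|\le\frac12$, $A_a-A_a^2=D_a^2$ and $\sum_ae^{-x_a}\le1$.

Fix penalties $\pi_j\ge0$, only finitely many of which lie below any given level. Let $\pi_a=(\pi_i+\pi_j)/2$ and
\[
L_j(q)=\dist(q,V_j)^2+\pi_j,\qquad \Opt(q)=\min_jL_j(q),\qquad F_a(q)=\frac{L_i(q)+L_j(q)}2-\frac13\|D_aq\|^2 .
\]
Since $F_a(q)\ge\pi_a-\|q\|^2$, the minimum of $F_a(q)$ over $a$ is attained. Let $K_a$ be the set of $q$ for which $a$ attains it. For pairs with $K_a\neq\emptyset$, which are the only ones our mechanism uses, define the \emph{score}
\[
d_a(q)=\dist(q,K_a).
\]
Scores are $1$-Lipschitz, and every $q$ has a pair of score zero. The next lemma shows that a pair of score $d$ costs only $O(d^2)$, however large $\Opt(q)$ is.

\begin{lemma}\label{lm:pair}
For all $q$ and all $a$ with $K_a\ne\emptyset$,
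\[\|q-A_aq\|^2+\tfrac14\|D_aq\|^2+\pi_a\le\Opt(q)+8d_a(q)^2.\]
\end{lemma}
\begin{proof}
Write $a=(i,j)$, $A=A_a$, $D=D_a$. Fix an index $r$ and a point $q_0\in K_a$, and let $\delta=\|Dq_0\|$, $\Delta=\|(A-P_r)q_0\|$ and $\bar L=(L_i(q_0)+L_j(q_0))/2$. The parallelogram law gives $\|(P_i-P_r)q_0\|^2+\|(P_j-P_r)q_0\|^2=2\Delta^2+2\delta^2$. Hence the inequality $F_a\le\frac12(F_{(i,r)}+F_{(j,r)})$ at $q_0$ reads
\[
\bar L-\frac{\delta^2}3\le\frac{\bar L+L_r(q_0)}2-\frac{\Delta^2+\delta^2}{12},\qquad\text{that is,}\qquad \bar L-L_r(q_0)\le\frac{\delta^2}2-\frac{\Delta^2}6 .
\]
Consider the quadratic form
\[
\Phi(q)=\|q-Aq\|^2+\tfrac14\|Dq\|^2-\dist(q,V_r)^2=\ip q{(P_r-A)q}-\tfrac34\|Dq\|^2 .
\]
We have $\Phi(q_0)+\pi_a-\pi_r=\bar L-L_r(q_0)-\frac34\delta^2\le-\frac{\delta^2}4-\frac{\Delta^2}6$. Expanding at $q=q_0+h$,
\[
\Phi(q)+\pi_a-\pi_r\le\Big(2\Delta\|h\|-\frac{\Delta^2}6\Big)+\Big(\frac34\delta\|h\|-\frac{\delta^2}4\Big)+\|h\|^2\le\Big(6+\frac9{16}+1\Big)\|h\|^2 .
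\]
Now take the infimum over $q_0\in K_a$ and over $r$.
\end{proof}

\subsection{A Single Group of Pairs}\label{sec:group}
It remains to choose a pair of small score and to release $A_aq$, without splitting the budget between the two tasks. The intuition is that the log-likelihood gradient of the noise points in a random direction, so it is nearly orthogonal to that of the selection. The two privacy costs should then add in squares. This holds only for typical outputs, and we use an envelope to repair the others.

In this subsection, fix $R\ge y>0$ with $y^2\ge128R$; in particular $y\ge128$. Let $\G$ be a nonempty set of at most $e^y$ pairs, each with $m_a\le R$. The functions $d_a$ may here be arbitrary $1$-Lipschitz functions, and $d_\G=\min_{a\in\G}d_a$. Put
\[
g=\frac1{24}\sqrt{\frac yR},\qquad \sigma_a^2=m_a+3y\le4R,\qquad \eta=\exp\Big(-\frac{y^2}{64R}\Big).
\]
We start with a smoothed exponential mechanism (proof in Appendix~\ref{app:weights}).

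\begin{lemma}\label{lm:weights}
There are functions $w_a:H\to(0,1]$, $a\in\G$, that sum to $1$ and have the following properties.
\begin{enumerate}
\item Each $\ln w_a$ is differentiable, $g$-Lipschitz, $\frac1{96R}$-semiconcave and $\frac14$-semiconvex.
\item If $a$ is drawn from $w(q)$, then $\Pr\big[d_a(q)-d_\G(q)>48\sqrt{R/y}\,(\frac76y+t)\big]\le e^{-t}$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

For $a=(i,j)$, define $B_a:H\to V_i\times V_j\cong\R^{2m_a}$ by $B_aq=(P_iq,P_jq)/\sqrt2$, so that $B_a^*B_a=A_a$. The \emph{ideal mechanism} draws $a$ from $w(q)$ and outputs $(a,z)$, where
\begin{equation}\label{eq:W}
z=B_aq+\sigma_aW
\end{equation}
and $W$ is standard Gaussian. Let $p(a,z\mid q)$ be its density. For any output $(a,z)$, we regard \eqref{eq:W} as the definition of $W$. The ideal mechanism is not GP, so we pass to its envelope
\[
\bar p(a,z\mid q)=\sup_{h\in H}e^{-\|h\|}p(a,z\mid q+h),\qquad Z(q)=\sum_{a\in\G}\int\bar p(a,z\mid q)\,dz .
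\]
The envelope is bounded and lower semicontinuous in $z$. Clearly $\bar p\ge p$, and $\ln\bar p$ is $1$-Lipschitz in $q$. The key estimate is that very little mass has been added (proof in Appendix~\ref{app:mass}).

\begin{lemma}\label{lm:mass}
For every $q$ and every $a\in\G$,
\[
\int(\bar p-p)(a,z\mid q)\,dz\le\eta\,w_a(q),\qquad \int\|W\|^2(\bar p-p)(a,z\mid q)\,dz\le4R\eta\,w_a(q).
\]
In particular, $1\le Z(q)\le1+\eta$.
\end{lemma}

We normalize in two ways. The mechanism $\mathrm{Env}_1$ outputs $(a,z)$ with density $\bar p/(1+3\sqrt\eta)$, and outputs $\bot$ with the remaining probability. The mechanism $\mathrm{Env}_2$ has density $\bar p/Z(q)$.

\begin{lemma}\label{lm:group}
$\mathrm{Env}_1$ is $1$-GP and $\mathrm{Env}_2$ is $(1+\sqrt\eta)$-GP. Moreover, fix an input $q$ and unit vectors $v_a\in\R^{2m_a}$.
\begin{enumerate}
\item With probability at least $1-6\sqrt\eta$, $\mathrm{Env}_1$ outputs some $(a,z)$ with
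\[
d_a(q)-d_\G(q)\le104\sqrt{Ry},\qquad\|B_a^*W\|^2\le\sigma_a^2,\qquad\ip{v_a}W^2\le2y .
\]
\item If $\sqrt\eta\le1/R$, the output of $\mathrm{Env}_2$ satisfies
\[
\E(d_a(q)-d_\G(q))^2\lesssim Ry,\qquad\E[\|B_a^*W\|^2\mid a]\le\sigma_a^2,\qquad\E[\ip{v_a}W^2\mid a]\le2y .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\sigma_a^{-2}\le\frac14$, the function $\ln p(a,z\mid\cdot)$ is $\frac12$-semiconvex. This property is preserved by translations and suprema, so it holds for $\ln\bar p$, and by H\"older's inequality for $\ln Z$. As $0\le\ln Z\le\eta$, Fact~\ref{ft:semi} shows that $\ln Z$ is $\sqrt\eta$-Lipschitz. This proves the privacy of $\mathrm{Env}_2$. It also shows that $Z$ is $2\sqrt\eta$-Lipschitz. The probability of $\bot$ is proportional to $1+3\sqrt\eta-Z(q)\ge2\sqrt\eta$, so its logarithm is $1$-Lipschitz. This proves the privacy of $\mathrm{Env}_1$.

Under $p$, the three inequalities in (1) fail with probabilities at most $e^{-y}$, $e^{-y^2/(8\sigma_a^2)}$ and $e^{-y}$. These bounds follow, respectively, from Lemma~\ref{lm:weights} with $t=y$, from Fact~\ref{ft:gauss} with $\lambda=y/(4\sigma_a^2)$, and from the Gaussian tail bound. Each is at most $\sqrt\eta$. Since $\bar p\ge p$, $\mathrm{Env}_1$ succeeds with probability at least $(1-3\sqrt\eta)/(1+3\sqrt\eta)\ge1-6\sqrt\eta$.

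For (2), $\mathrm{Env}_2$ chooses $a$ with probability at most $2w_a(q)$, so the first bound follows by integrating the tail in Lemma~\ref{lm:weights}. Given $a$, the density of $z$ is at most $\bar p/w_a(q)$. By Lemma~\ref{lm:mass}, the other two expectations exceed their Gaussian values, $m_a$ and $1$, by at most $4R\eta\le1$.
\end{proof}

\subsection{Arbitrary Collections}
We now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Fix a weighted collection and $\varepsilon>0$, and for given overheads $h_j$ write
\[
\mathrm{Err}(q)=\min_j\Big\{\dist(q,V_j)^2+\frac{(m_j+Ch_j)^2}{\varepsilon^2}\Big\}.
\]
\begin{enumerate}
\item Let $0<\beta\le\frac12$ and $h_j=x_j+\sqrt{m_j\ln(1/\beta)}+\ln(1/\beta)$. There is an $\varepsilon$-GP mechanism $M$ such that $\Pr[\|M(q)-q\|^2\le\mathrm{Err}(q)]\ge1-\beta$ for every $q\in H$.
\item Let $h_j=x_j+\sqrt{m_j\ln(em_j)}$. There is an $\varepsilon$-GP mechanism $M$ such that $\E\|M(q)-q\|^2\le\mathrm{Err}(q)$ for every $q\in H$.
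\end{enumerate}
\end{theorem}

The rest of this section proves both parts. We use the scores of Section~\ref{sec:pairs} with $\pi_j=(m_j+Ch_j)^2$, so that $\Opt=\mathrm{Err}$. The constant $C\ge1$ is fixed at the end, and no hidden constant depends on it. For $a=(i,j)$ put $h_a=(h_i+h_j)/2$. By convexity,
\begin{equation}\label{eq:pen}
\pi_a\ge(m_a+Ch_a)^2\ge m_a^2+Ch_a(m_a+h_a).
\end{equation}

\paragraph{Forming groups.}
Let $u=\ln(7/\beta)$ in part (1) and $u=1$ in part (2). For a pair $a$, let $k\ge10$ be the least integer with
\[
R:=u2^k\ge\max(m_a,x_a).
\]
Let $\nu=u$ in part (1) and $\nu=\ln R$ in part (2), and let $l\ge0$ be the least integer with
\[
y:=u2^l\ge\max\big(x_a,\sqrt{128R\nu}\big).
\]
In both parts $u\le\nu\le R/128$, so $l\le k$. A \emph{group} consists of all pairs with $K_a\ne\emptyset$ and the same $(k,l)$. It has at most $e^y$ members, since $\sum_ae^{-x_a}\le1$. Thus each nonempty group meets the assumptions of Section~\ref{sec:group}, with $\sqrt\eta\le e^{-\nu}$. There are at most $k+1$ groups for each $k$. We also have
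\begin{equation}\label{eq:params}
2^{-k/2}\le y/R,\qquad R\lesssim m_a+h_a,\qquad y\lesssim h_a .
\end{equation}
The first holds because $y^2\ge Ru$, and the second because $R\lesssim m_a+x_a+u$. For the third, use $\sqrt{Ru}\lesssim\sqrt{m_au}+x_a+u$ in part (1), and $\sqrt{R\ln R}\lesssim\sqrt{m_a\ln(em_a)}+x_a+1$ in part (2).

\paragraph{Choosing a group.}
Groups are few, so one can be chosen with a very small budget. List the nonempty groups as $\G_1,\G_2,\dots$ in nondecreasing order of $k$. Write $d_c=d_{\G_c}$, $d_{\le c}=\min_{c'\le c}d_{c'}$ and $d_{\le0}=+\infty$. For a group $\G_c$ with parameter $k$, set
\[
b_c=8(k+1)2^{k/2},\qquad\tau_c=(u+3k)\,b_c .
\]
Then $\tau_c^2\lesssim u^22^{3k/2}\le Ry$. The mechanism is given in Algorithm~\ref{alg:main}.

\begin{algorithm}[h]
\caption{PrivFuncAgg (for $\varepsilon=1$)}\label{alg:main}
\textbf{Input}: $q\in H$; a weighted collection; in part (1), also $\beta$\\
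\textbf{Output}: privatized $\tilde q$
\begin{algorithmic}[1]
\STATE draw independent $\xi_c\sim\mathrm{Lap}(b_c)$; say that $c$ \emph{passes} if $d_c(q)-d_{\le c-1}(q)+\xi_c\le\tau_c$
\STATE $\hat c\gets$ the last index that passes; $\theta\gets1-2\cdot2^{-k/2}$, where $k$ is the parameter of $\G_{\hat c}$
\STATE run $\mathrm{Env}_1$ (part (1)) or $\mathrm{Env}_2$ (part (2)) for $\G_{\hat c}$ on the input $\theta q$, with scores $\theta d_a(\cdot/\theta)$
\RETURN $\tilde q=B_a^*z/\theta$ if the result is $(a,z)$, and $\tilde q=0$ if it is $\bot$
\end{algorithmic}
\end{algorithm}

The index $\hat c$ is well defined almost surely. Indeed, $c=1$ always passes. Lemma~\ref{lm:pair}, \eqref{eq:pen} and \eqref{eq:params} give $\Opt(q)+8d_c(q)^2\gtrsim R^2$, while $\tau_c/R\to0$. Hence all but finitely many $c$ have $d_c(q)>2\tau_c$ and $d_{\le c-1}(q)=0$. Such a $c$ passes only if $|\xi_c|>\tau_c$, and the Borel--Cantelli lemma applies because
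\begin{equation}\label{eq:union}
\sum_c\Pr[|\xi_c|>\tau_c]\le\sum_{k\ge10}(k+1)e^{-u-3k}\le e^{-u}.
\end{equation}

\paragraph{Privacy.}
For $c>1$ the statistic in line 1 is $2$-Lipschitz, so test $c$ is $(2/b_c)$-GP. The event $\hat c=c$ says that $c$ passes and that all later tests fail. By independence, $\ln\Pr[\hat c=c]$ is Lipschitz in $q$ with constant
\[
\sum_{c'\ge c}\frac2{b_{c'}}\le\frac14\sum_{k'\ge k}2^{-k'/2}\le2^{-k/2}.
\]
The rescaled scores in line 3 are $1$-Lipschitz. So for a fixed $c$, line 3 is $\theta(1+1/R)$-GP by Lemma~\ref{lm:group}. Since $2^{-k/2}+\theta(1+1/R)\le1$, each probability $\Pr[\hat c=c,\ \tilde q\in S]$ changes by a factor of at most $e^{\|q-q'\|}$ between inputs $q$ and $q'$. Summing over $c$ shows that Algorithm~\ref{alg:main} is $1$-GP.

\paragraph{Utility.}
Let $\Xi=\sum_c(|\xi_c|-\tau_c)_+$. By \eqref{eq:union}, $\Xi=0$ with probability at least $1-e^{-u}$. By Minkowski's inequality, $(\E\,\Xi^2)^{1/2}\le\sum_c\sqrt2\,b_ce^{-\tau_c/(2b_c)}\lesssim1$.

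If test $c$ fails, then $d_{\le c-1}\le d_{\le c}+(|\xi_c|-\tau_c)_+$ at $q$. If it passes, then $d_c\le d_{\le c}+2\tau_c+(|\xi_c|-\tau_c)_+$. All tests after $\hat c$ fail, and some group has score zero. Adding these inequalities gives
\begin{equation}\label{eq:chat}
d_{\hat c}(q)\le2\tau_{\hat c}+\Xi\lesssim\sqrt{Ry}+\Xi,
\end{equation}
where from now on $R$ and $y$ are the parameters of $\G_{\hat c}$.

Suppose line 3 returns $(a,z)$, so that $\tilde q=A_aq+(\sigma_a/\theta)B_a^*W$. Let $v_a$ be a unit vector parallel to $B_a(A_aq-q)$, chosen arbitrarily if this vector is zero. We have $\|B_a(A_aq-q)\|^2=\ip q{A_a(\Id-A_a)^2q}\le\|D_aq\|^2$. Hence the cross term in $\|\tilde q-q\|^2$ is at most
\[
2\frac{\sigma_a}\theta\|D_aq\|\,|\ip{v_a}W|\le\frac14\|D_aq\|^2+4\frac{\sigma_a^2}{\theta^2}\ip{v_a}W^2 .
\]
Lemma~\ref{lm:pair} now yields
\begin{equation}\label{eq:decomp}
\|\tilde q-q\|^2\le\Opt(q)-\pi_a+8d_a(q)^2+\frac{\sigma_a^2}{\theta^2}\big(\|B_a^*W\|^2+4\ip{v_a}W^2\big).
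\end{equation}
By \eqref{eq:params}, $\theta^{-2}=1+O(y/R)$, and so $\theta^{-2}\sigma_a^2(\sigma_a^2+8y)\le m_a^2+O(Ry)$. By \eqref{eq:pen} and \eqref{eq:params}, $\pi_a\ge m_a^2+c_1CRy$ for an absolute constant $c_1>0$.

In part (1), with probability at least $1-7e^{-u}=1-\beta$, we have $\Xi=0$ and the event of Lemma~\ref{lm:group}(1) holds. Then $d_a(q)^2\lesssim Ry$, by \eqref{eq:chat} and $\theta\ge15/16$. So \eqref{eq:decomp} gives
\[
\|\tilde q-q\|^2\le\Opt(q)-(c_1C-O(1))Ry .
\]
In part (2), condition on all the $\xi_c$ and apply Lemma~\ref{lm:group}(2) and \eqref{eq:chat} to \eqref{eq:decomp}. The conditional mean squared error is at most
\[
\Opt(q)-(c_1C-O(1))Ry+O(\Xi^2).
\]
Since $Ry\ge1$ and $\E\,\Xi^2\lesssim1$, a large enough absolute constant $C$ gives both parts of Theorem~\ref{thm:main}.\qed

\begin{example}[Choosing basis functions]
Let $\phi_1,\phi_2,\dots$ be linearly independent. For the spaces $V_j=\mathrm{span}(\phi_1,\dots,\phi_j)$, take $x_j=2\ln(j+1)\lesssim\sqrt j$. The overhead in part (1) is then $O(\sqrt{j\ln(1/\beta)}+\ln(1/\beta))$, which Theorem~\ref{thm:lower} shows to be necessary even when $j$ is known. To compete with all nonempty subsets of $J$ basis functions, give each subset of size $s$ the weight $s+\ln\binom Js\lesssim s\ln(eJ/s)$.
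\end{example}

\section{Lower Bounds}\label{sec:lower}
We next show that each term of the overhead in Theorem~\ref{thm:main}(1) is needed, for mechanisms with arbitrary outputs in $H$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For all integers $m,N\ge1$ there are $m$-dimensional spaces $V_1,\dots,V_N\subset H$ such that, for every $0<\beta\le e^{-9}$ and every $\varepsilon$-GP mechanism $M$, there is a $q$ for which
\[
\|M(q)-q\|^2>\min_j\dist(q,V_j)^2+\frac1{\varepsilon^2}\left(m+c_0\Big(\ln N+\sqrt{m\ln\tfrac1\beta}+\ln\tfrac1\beta\Big)\right)^2
\]
with probability greater than $\beta$.
\end{theorem}
\begin{proof}
Let $\Gamma_s$ have density proportional to $t^{s-1}e^{-t}$ on $(0,\infty)$; its mean and variance are $s$. We use the following observation.
\begin{quote}
$(*)$ If a probability density on $(0,\infty)$ is proportional to $t^{s-1}G(t)$, where $\ln G$ is $L$-Lipschitz, then it gives $(0,r]$ mass at most $\Pr[\Gamma_s\le Lr]$.
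\end{quote}
This holds because its ratio to the density of $\Gamma_s/L$ is nondecreasing.

We will draw $q$ at random from a finite-dimensional space $E\subset H$. For small $\alpha>0$, let $f$ be obtained by projecting $M(q)$ onto $E$ and rounding to a countable $\alpha$-net of $E$. Then $\|f-q\|\le\|M(q)-q\|+\alpha$, and the log-probability of each possible value of $f$ is $1$-Lipschitz in $q$.

\emph{The confidence terms.} This step works for any collection. Let $E=V_1$ and give $q$ a density proportional to $e^{-\alpha\|q\|}$. Given $f$, the log-density of $q$ is $(1+\alpha)$-Lipschitz. Applying $(*)$ along each ray from $f$ gives
\[
\Pr[\|M(q)-q\|\le r]\le\Pr[\Gamma_m\le(1+\alpha)(r+\alpha)].
\]
Let $u=\ln(1/\beta)\ge9$ and $r=m+\frac12\max(\sqrt{mu},u)$. By Fact~\ref{ft:gamma}, $\Pr[\Gamma_m>r]\ge e^{-4-u/2}>\beta$. Taking $\alpha$ small, we find a $q\in V_1$ whose error exceeds $r$ with probability greater than $\beta$. This proves the theorem when $\ln N<1000\sqrt m$.

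\emph{The term $\ln N$.} Suppose now that $\ln N\ge1000\sqrt m$. Let $k=\lfloor\frac15\ln N\rfloor\ge100\sqrt m$ and $s=m-1$, and identify a subspace $E$ of dimension $s+k$ with $\R^s\times\R^k$. The unit sphere of $\R^k$ has a $\frac1{23}$-net of size at most $47^k\le N$. Take the spaces $\R^s\times\mathrm{span}(\omega)$ for $\omega$ in the net, and add arbitrary $m$-dimensional spaces to reach $N$. Define $r$, $\gamma$ and $\rho\in(0,1]$ by
\[
r=s+\frac k2,\qquad\gamma=\sqrt{\frac k{32r}},\qquad r\sqrt{1-\rho^2}=\Big(s-\frac k2\Big)_+ .
\]
From $1-t^2\le2(1-t)$ we get $\rho^2\le2k/r$, and hence $\gamma\rho r\le k/4$.

Give $q=(q_1,q_2)\in E$ a density proportional to $e^{-\alpha\|q_1\|-\gamma\|q_2\|}$, and condition on $f=(f_1,f_2)$. We split the event $\|q-f\|\le r+\alpha$ according to the direction of $q-f$.
\begin{itemize}
\item On a ray from $f$ with $\|q_2-f_2\|\le\rho\|q-f\|$, the log-density of $q$ is $(1+\alpha+\gamma\rho)$-Lipschitz. By $(*)$, these rays contribute at most $\Pr[\Gamma_{s+k}\le(1+\alpha+\gamma\rho)(r+\alpha)]$.
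\item Other rays exist only if $\rho<1$, that is, if $s>k/2$. On them the event implies $\|q_1-f_1\|\le(r+\alpha)\sqrt{1-\rho^2}$. Conditioning also on $q_2$ and applying $(*)$ in $\R^s$, this has probability at most $\Pr[\Gamma_s\le(1+\alpha)(r+\alpha)\sqrt{1-\rho^2}]$.
\end{itemize}
As $\alpha\to0$, the two thresholds tend to at most $s+k-k/4$ and to $s-k/2$. By Chebyshev's inequality, the sum of the two bounds tends to at most $16(s+k)/k^2+4s/k^2<1/5$.

Next, $\gamma\|q_2\|$ is distributed as $\Gamma_k$, so $\|q_2\|\le2k/\gamma$ with probability at least $1-1/k$. In that case
\[
\min_j\dist(q,V_j)^2\le\frac{\|q_2\|^2}{23^2}\le\frac{128kr}{529}\le\frac{kr}4\le r^2-\Big(s+\frac k4\Big)^2 .
\]
Taking $\alpha$ small and averaging, we find a $q$ such that, with probability greater than $1/2$,
\[
\|M(q)-q\|^2>\min_j\dist(q,V_j)^2+(m-1+k/4)^2 .
\]
Finally, $k/4-1\ge\frac1{40}\ln N$. The theorem follows by using whichever of the two steps gives the larger overhead.
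\end{proof}

\section{Privatization of Curves}\label{sec:curves}
Let $q:[0,T]\to\R^n$, and fix $m$ real-valued basis functions, such as the monomials of degree less than $m$. For a partition $S$ of $[0,T]$ into $|S|$ intervals, let $V_S$ consist of the functions that, on each interval, are combinations of the basis functions with coefficients in $\R^n$. Its dimension is at most $mn|S|$. Call $S$ \emph{dyadic} if it is obtained by repeatedly halving intervals. Every partition produced by PrivFuncSeg \cite{LSY} is dyadic. We can compete with all dyadic partitions, of any depth, at a selection cost of $O(1)$ dimensions per piece.

\begin{corollary}\label{cor:curves}
For $0<\beta\le\frac12$ there is an $\varepsilon$-GP mechanism $M$ such that, for every $q$, with probability at least $1-\beta$,
\[
\|M(q)-q\|^2\le\min_{S\ \mathrm{dyadic}}\left\{\dist(q,V_S)^2+\frac1{\varepsilon^2}\left(mn|S|+O\Big(|S|+\sqrt{mn|S|\ln\tfrac1\beta}+\ln\tfrac1\beta\Big)\right)^2\right\}.
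\]
\end{corollary}
\begin{proof}
Dyadic partitions with $s$ pieces correspond to full binary trees with $s$ leaves, of which there are at most $4^{s-1}$. So the weights $x_S=2|S|$ satisfy $\sum_Se^{-x_S}\le1$, and Theorem~\ref{thm:main}(1) applies.
\end{proof}

\begin{example}[A trajectory with one turn]
Let $q(t)=|t-\frac13|$ on $[0,1]$, with basis $\{t,1\}$ and $\varepsilon\ge2$. In each dyadic interval containing it, the point $\frac13$ has relative position $\frac13$ or $\frac23$. The best linear fit on such an interval of length $2^{-k}$ therefore has squared error $c_28^{-k}$, for a constant $c_2>0$. Halving only the interval that contains $\frac13$ reaches this error with $k+1$ pieces. With $k=\lceil\log_2\varepsilon\rceil$ and the weights above, Theorem~\ref{thm:main}(2) gives mean squared error $O(\varepsilon^{-2}\ln^2\varepsilon)$.

PrivFuncSeg instead starts from $2^k$ equal pieces, for some random $k$, and merges them in at most four rounds. At least $2^k/16$ pieces remain. By \eqref{eq:old}, its mean squared error is at least $\min_k\{c_28^{-k}+4^k/(64\varepsilon^2)\}\gtrsim\varepsilon^{-6/5}$. This gap in rate comes from competing with all dyadic partitions, and does not need the sharp constants.
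\end{example}

\section{Concluding Remarks}
We have determined, up to an absolute constant factor, the number of extra dimensions that it costs to privatize a function with high probability when the best of $N$ function spaces is unknown. Two questions remain open. First, we have not shown that the term $\sqrt{m_j\ln(em_j)}$ in our mean squared error bound is necessary; for a single space it is not, by \eqref{eq:old}. Second, it would be useful to attain \eqref{eq:new} in polynomial time for structured collections, such as piecewise polynomials.

\appendix
\section{Useful Facts and Inequalities}
\begin{fact}[Lasry--Lions regularization \cite{LL}]\label{ft:LL}
Let $f:H\to\R$ be $L$-Lipschitz and let $t>0$. There is a differentiable $L$-Lipschitz function $s$ with $|s-f|\le tL^2$ and $|s(q+h)-s(q)-\ip{\nabla s(q)}h|\le\|h\|^2/(2t)$ for all $q,h$.
\end{fact}
\begin{proof}
Let $F(z)=\inf_v\{f(v)+\frac{\|v-z\|^2}{4t}\}$ and $s(q)=\sup_z\{F(z)-\frac{\|z-q\|^2}{2t}\}$. Both are $L$-Lipschitz, with $f-tL^2\le F\le f$ and $F\le s\le F+tL^2/2$. The function $s$ is $\frac1t$-semiconvex, and $F-\frac{\|\cdot\|^2}{4t}$ is concave. Also,
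\[
s(q)-\frac{\|q\|^2}{2t}=\sup_z\Big\{F(z)-\frac{\|z\|^2}{4t}-\frac{\|z-2q\|^2}{4t}\Big\}
\]
is concave, being a partial supremum of a jointly concave function. Taking sub- and supergradients, for each $q$ there are $v,v'$ with $\ip vh-\frac{\|h\|^2}{2t}\le s(q+h)-s(q)\le\ip{v'}h+\frac{\|h\|^2}{2t}$ for all $h$. This forces $v=v'$.
\end{proof}

\begin{fact}\label{ft:semi}
A $\kappa$-semiconvex function $F:H\to[0,\eta]$, where $\kappa>0$, is $\sqrt{2\kappa\eta}$-Lipschitz.
\end{fact}
\begin{proof}
On any line, parametrized by arc length, $F$ is locally Lipschitz. If its derivative at $t$ is $b$, then $\eta\ge F(t+h)-F(t)\ge bh-\kappa h^2/2$. Take $h=b/\kappa$.
\end{proof}

\begin{fact}\label{ft:gauss}
Let $Y$ be the squared norm of a Gaussian vector with mean $\mu$ and finite-rank covariance $\Sigma$. Then $\E Y^2\le3(\E Y)^2$. If $\Sigma\preceq\Id$ and $0\le\lambda\le\frac14$, then $\ln\E e^{\lambda(Y-\E Y)}\le2\lambda^2(\tr\Sigma+2\|\mu\|^2)$.
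\end{fact}
\begin{proof}
The variance of $Y$ is $2\tr\Sigma^2+4\ip\mu{\Sigma\mu}\le2(\E Y)^2$. In an eigenbasis of $\Sigma$, a coordinate with mean $\mu_i$ and variance $\alpha\le1$ contributes
\[
-\tfrac12\ln(1-2\lambda\alpha)-\lambda\alpha+\frac{2\lambda^2\alpha\mu_i^2}{1-2\lambda\alpha}\le\frac{\lambda^2(\alpha^2+2\alpha\mu_i^2)}{1-2\lambda\alpha}\le2\lambda^2(\alpha+2\mu_i^2)
\]
to the logarithm.
\end{proof}

\begin{fact}\label{ft:gamma}
For integers $m\ge1$ and all $t\ge0$, $\Pr[\Gamma_m>m+t]\ge\exp(-4-\min(t,2t^2/m))$.
\end{fact}
\begin{proof}
Let $\varphi$ be the density of $\Gamma_m$. Using $m!\le e\sqrt m\,(m/e)^m$, for $s\ge0$ we have
\[
\varphi(m+s)\ge\frac{(1+s/m)^{m-1}e^{-s}}{e\sqrt m}\ge\frac{e^{-1-s^2/(2m)-s/m}}{\sqrt m}\ge\frac{e^{-2-s^2/m}}{\sqrt m}.
\]
Integrating over $s\in[t,t+\sqrt m]$ gives the bound $e^{-4-2t^2/m}$. The bound $e^{-4-t}$ follows from the case $t=0$ and $\varphi(\cdot+t)\ge e^{-t}\varphi$.
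\end{proof}

\section{Deferred Proofs}
\subsection{Smooth Selection Weights}\label{app:weights}
\begin{proof}[Proof of Lemma~\ref{lm:weights}]
Apply Fact~\ref{ft:LL} to $\frac g2d_a$ with parameter $192R$. This gives a $\frac g2$-Lipschitz function $s_a$ with $|s_a-\frac g2d_a|\le48Rg^2=y/12$. Let $w_a=e^{-s_a}/\sum_{b\in\G}e^{-s_b}$. Then $\ell_a=\ln w_a$ is differentiable and $g$-Lipschitz. Replace each $s_b$ by its linearization at $q$. This shows that $\ell_a(q+h)-\ell_a(q)$ is within $\|h\|^2/(192R)$ of
\[
-\ip{\nabla s_a(q)}h-\ln\sum_bw_b(q)e^{-\ip{\nabla s_b(q)}h}.
\]
By Jensen's inequality and Hoeffding's lemma, this expression lies between $\ip{\nabla\ell_a(q)}h-g^2\|h\|^2/8$ and $\ip{\nabla\ell_a(q)}h$. As this holds at every $q$, the function $\ell_a$ is $\frac1{96R}$-semiconcave, and semiconvex with constant $\frac1{96R}+\frac{g^2}4\le\frac14$.

Since $|\G|\le e^y$, we have $s_a(q)\le\min_bs_b(q)+y+t$ with probability at least $1-e^{-t}$. On this event $\frac g2(d_a(q)-d_\G(q))\le\frac76y+t$. As $2/g=48\sqrt{R/y}$, this proves (2).
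\end{proof}

\subsection{Mass of the Envelope}\label{app:mass}
\begin{proof}[Proof of Lemma~\ref{lm:mass}]
Fix $q$ and $a$, drop the subscript $a$, and let $\ell=\ln w$. At $z=Bq+\sigma W$ we have $\bar p/p=e^X$, where
\[
X=\sup_h\Big\{\ell(q+h)-\ell(q)+\frac{\ip W{Bh}}\sigma-\frac{\ip h{Ah}}{2\sigma^2}-\|h\|\Big\}\ge0 .
\]
We must show that $\E[e^X-1]\le\eta$ and $\E[(e^X-1)\|W\|^2]\le4R\eta$ when $W$ is standard Gaussian.

\emph{Step 1: reduction to one parameter.} By Lemma~\ref{lm:weights}, along a ray from $q$ the derivative of $\ell$ at distance $t$ exceeds its derivative at $q$ by at most
\[
\min\Big(\frac t{96R},2g\Big)\le\min\Big(\frac t{24\sigma^2},\frac1{12}\Big)\le\frac t{6(2\sigma^2+t)}.
\]
Hence, if $\|h\|=s\sigma^2$ with $s>0$,
\[
\ell(q+h)-\ell(q)\le\ip{\nabla\ell(q)}h+\psi(s),\qquad\text{where }\psi(0)=0,\quad\psi'(s)=\frac{\sigma^2s}{6(2+s)}.
\]
Put $\mu=\sigma\nabla\ell(q)$ and $\zeta=\mu+B^*W$. Note that $\|\mu\|^2\le4Rg^2\le y$. Writing $\|h\|=\frac{s\sigma^2}2+\frac{\|h\|^2}{2s\sigma^2}$, the expression inside the supremum is at most
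\[
\psi(s)-\frac{s\sigma^2}2+\frac{\ip\zeta h}\sigma-\frac{\ip h{(A+s^{-1}\Id)h}}{2\sigma^2}.
\]
Maximizing this quadratic over all $h\in H$ gives $X\le\sup_{s\ge0}Q_s$, where
\[
Q_s=\psi(s)+\frac s2\big(\ip\zeta{(\Id+sA)^{-1}\zeta}-\sigma^2\big).
\]
We have $Q_0=0$ and $2Q_s'=2\psi'(s)+Y_s-\sigma^2$, where $Y_s=\|(\Id+sA)^{-1}\zeta\|^2$. Therefore
\begin{equation}\label{eq:ftc}
e^X-1\le\int_0^\infty e^{Q_s}(Q_s')_+\,ds .
\end{equation}

\emph{Step 2: change of measure.} Let $\E_s$ denote expectation under the law of $W$ reweighted by $e^{Q_s}/\E e^{Q_s}$. Use a singular value decomposition of $B$. A coordinate with singular value $\sqrt\alpha>0$ has $\zeta_i=\mu_i+\sqrt\alpha\,W_i$, and
\[
-\frac{W_i^2}2+\frac{s\zeta_i^2}{2(1+s\alpha)}=-\frac{(W_i-s\sqrt\alpha\,\mu_i)^2}{2(1+s\alpha)}+\frac{s\mu_i^2}2 .
\]
On $\ker B$ the vector $\zeta$ agrees with $\mu$, and the component of $W$ in $\ker B^*$ does not enter $Q_s$. It follows that
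\begin{equation}\label{eq:mgf}
\E e^{Q_s}=\det(\Id+sBB^*)^{1/2}\exp\Big(\psi(s)+\frac s2(\|\mu\|^2-\sigma^2)\Big),
\end{equation}
and that under $\E_s$
\[
W\sim\mathcal N(sB\mu,\ \Id+sBB^*),\qquad(\Id+sA)^{-1}\zeta\sim\mathcal N\big(\mu,\ A(\Id+sA)^{-1}\big).
\]
The $2m$ eigenvalues of $BB^*$ have average $\frac12$. By concavity of $\alpha\mapsto\alpha/(1+s\alpha)$, we get $\tr A(\Id+sA)^{-1}\le2m/(2+s)$. Recalling that $\sigma^2=m+3y$,
\begin{equation}\label{eq:drift}
2\psi'(s)+\E_sY_s\le\frac s{2+s}\cdot\frac{\sigma^2}3+\frac2{2+s}\cdot m+y\le(m+y)+y=\sigma^2-y .
\end{equation}
By \eqref{eq:mgf}, the derivative of $\ln\E e^{Q_s}$ equals $\frac12(2\psi'(s)+\E_sY_s-\sigma^2)$. So \eqref{eq:drift} gives both
\[
\E e^{Q_s}\le e^{-sy/2}\qquad\text{and}\qquad2Q_s'\le Y_s-\E_sY_s-y .
\]

\emph{Step 3: integration.} Let $\lambda=y/(4\sigma^2)\le\frac1{12}$. By Fact~\ref{ft:gauss} and $m+2y\le\sigma^2\le4R$,
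\[
\E_se^{2\lambda Q_s'}\le e^{2\lambda^2\sigma^2-\lambda y}=e^{-y^2/(8\sigma^2)}\le\eta^2 .
\]
Since $t_+^2\le e^t$, this gives $(\E_s(Q_s')_+^2)^{1/2}\le\eta/(2\lambda)=2\sigma^2\eta/y$. By \eqref{eq:ftc} and the Cauchy--Schwarz inequality under $\E_s$, every nonnegative function $F$ of $W$ satisfies
\[
\E[(e^X-1)F]\le\frac{2\sigma^2\eta}y\int_0^\infty e^{-sy/2}(\E_sF^2)^{1/2}\,ds .
\]
For $F=1$, the right side is $4\sigma^2\eta/y^2\le\eta$, since $y^2\ge128R$. For $F=\|W\|^2$, we have $\E_sF\le s^2y+(2+s)m\le2\sigma^2e^{2s}$, so $(\E_sF^2)^{1/2}\le4\sigma^2e^{2s}$ by Fact~\ref{ft:gauss}. As $y/2-2\ge y/4$, the right side is then at most $32\sigma^4\eta/y^2\le4R\eta$.
\end{proof}
\end{document}
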